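# Exact Temporally-Biased Sampling for General Decay Functions with a Near-Optimal Footprint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models that are retrained on an evolving stream benefit from a bounded sample in which inclusion probabilities follow a prescribed decay function. The R-TBS scheme of Hentschel, Haas, and Tian maintains such a sample exactly, with maximal expected size and minimal size variance, when the decay is exponential. For other decay functions it perturbs the inclusion probabilities, and it buffers $Rn$ items to protect a sample of size $n$ against an $R$-fold drop in total weight. We present an envelope-based scheme (E-TBS) that attains exact inclusion probabilities, maximal expected size, and minimal size variance for every nonincreasing decay function that tends to zero. It protects against an $R$-fold drop with about $n(1+\ln R)$ items, and this leading term is sharp. In fact, on every stream and with probability 1, its footprint is at most $1+2\epsilon$ times the expected footprint of any exact scheme whose samples are as large, plus a logarithmic term. For summable decay and bounded batches, the footprint is bounded for all time.

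## 1 Introduction

A learned model loses accuracy as the data drift away from its training set. One remedy, which leaves the learning algorithm untouched, is to retrain from time to time on a sample that favors new items without forgetting old ones. Hentschel, Haas, and Tian [15, 16] developed this approach, and we work in their setting.

**Temporally-biased sampling:** Batches $\mathcal B_1,\mathcal B_2,\ldots$ arrive at regular intervals, and a decay function $1=f_0\ge f_1\ge\cdots$ gives weight $f_a$ to an item of age $a$. After batch $k$ we must output a sample $S_k$ of at most $n$ items such that, for some number $r_k$,

$$\Pr[x\in S_k]=r_k f_{k-i}\qquad\text{for all } i\le k\text{ and }x\in\mathcal B_i. \tag{1}$$

The sample should be as large and as stable as possible. The *footprint*, meaning the number of items stored between batches, should be small. We write $W_k=\sum_{i\le k}|\mathcal B_i|f_{k-i}$ for the total weight.

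**Prior work:** The main result of [16] is the R-TBS algorithm. Under exponential decay it enforces (1) with expected sample size $\min(n,W_k)$, and the actual size is always the floor or ceiling of this value. Both the mean and the variance are then optimal [16, §4.2].

For general decay, [16, §4.3] assumes that $\sum_af_a<\infty$ and that batch sizes are at most some $\bar b$, and makes two concessions.

* Old items are made to decay exponentially, so (1) holds only approximately. Limiting the total weight of the affected items to $\delta$ costs up to $N+2$ further stored items, where $N$ is the least integer with $\bar b\sum_{a\ge N}f_a\le\delta$.
* The sample can be undersized after the total weight drops. With a buffer of $n'$ items, the optimal size is guaranteed only if the total weight has never exceeded $n'$ or is within a factor $n'/n$ of its past maximum.

The later exact scheme in [17] treats weights whose ratios stay fixed, which excludes non-exponential decay. Other work handles sliding windows, or handles general decay without delivering both (1) and a fixed sample size; see Section 5.

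**E-TBS:** Envelope-Based Time-Biased Sampling (E-TBS) removes both concessions (Theorems 4.4 and 4.5). It has a parameter $n'$ with the same sample-size guarantee as in R-TBS, but its footprint grows only logarithmically in $n'$. We may even take $n'=\infty$, and the expected sample size is then always $\min(n,W_k)$. For polynomial decay $f_a=(1+a)^{-s}$ with fixed $s>1$, the guarantees compare as follows. Here $\epsilon\in(0,1/2]$ is arbitrary and $\ln^+x=\max(0,\ln x)$.

| | R-TBS [16] | E-TBS |
|---|---|---|
| Relation (1) | approximate | exact |
| Main footprint term | $\min(W_k,n')$ | $(1+2\epsilon)\,n\bigl(1+\ln^+\frac{\min(W_k,n')}{n}\bigr)$ |
| Additive footprint term | $O\bigl((\bar b/\delta)^{1/(s-1)}\bigr)$ | $O(\epsilon^{-1}\log 2\bar b)$ |

For example, protection against a thousandfold drop costs $1000n$ items under R-TBS, whereas $n(1+\ln1000)<8n$.

**Footprint optimality:** We identify a quantity $Q_k$, determined by the stream so far, that bounds from below the expected footprint of every exact scheme whose samples are as large as ours. E-TBS stores at most $(1+2\epsilon)Q_k$ items plus the additive term. The lower bound is simple. The difficulty is to meet it with probability 1, while keeping both the inclusion probabilities and the sample size exact, when items decay at different rates.

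**Scope:** Like [16], we control first-order inclusion probabilities and use exact real arithmetic. The basic algorithm records the size of every batch in order to evaluate $W_k$. Section 4.5 gives a variant with boundedly many counters that keeps (1) exact and gives up an arbitrarily small fraction of one item in expected size. Our results are analytical, and we report no experiments.

**Organization:** Section 2 fixes the model and recalls the tools we use. Section 3 determines how many items must be stored, and Section 4 presents and analyzes E-TBS. Related work is discussed in Section 5, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Background

Throughout, $f$ is nonincreasing with $f_0=1$ and $f_a\to0$, and $n$ is a positive integer. The batch sizes $b_k=|\mathcal B_k|\ge0$ are arbitrary and unknown in advance, but do not depend on the algorithm's random choices. We number the items $1,2,\ldots$ in order of arrival and set $N_k=b_1+\cdots+b_k$. Item $j$ belongs to batch $\tau(j)$ and has weight $w_{j,k}=f_{k-\tau(j)}$ at time $k$.

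A *scheme* is an online algorithm that stores a set $M_k\subseteq M_{k-1}\cup\mathcal B_k$, with $M_0=\emptyset$, and outputs $S_k\subseteq M_k$. Its footprint is $|M_k|$. We abbreviate "with probability 1" to "w.p.1".

**The R-TBS sample-size rule:** Fix $n'\in[n,\infty]$. Applied to the unperturbed function $f$, the rule of [16, §4.3.3] reads

$$\sigma_k=\min\Bigl(1,\frac{n'}{W_k},d_k\sigma_{k-1}\Bigr),\qquad \rho_k=\min\Bigl(\sigma_k,\frac n{W_k}\Bigr). \tag{2}$$

Here $\sigma_0=1$ and $d_k=\min\{f_a/f_{a+1}:0\le a\le k-2,\ f_{a+1}>0\}\ge1$. An empty minimum and a quotient by zero are read as $\infty$. The factor $d_k$ ensures that $\sigma_kw_{j,k}$ is nonincreasing in $k$. Under this rule, R-TBS buffers item $j$ with probability $\sigma_kw_{j,k}$ and thins the buffer on output. Our targets are the resulting inclusion probabilities and expected size:

$$\pi_{j,k}=\rho_kw_{j,k},\qquad C_k=\sum_j\pi_{j,k}=\min(n,\sigma_kW_k).$$

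Let $W_k^*=\max_{i\le k}W_i$. Induction gives $\sigma_k\ge\min(1,n'/W_k^*)$. Hence $C_k=\min(n,W_k)$ whenever $W_k^*\le n'$ or $W_k\ge(n/n')W_k^*$, and in particular at all times if $n'=\infty$.

**Low-discrepancy labels:** We use two independent, digitally shifted van der Corput sequences [11], one for even items and one for odd items. Let $\xi_{\nu,d}$, for $\nu\in\{0,1\}$ and $d\ge0$, be independent fair bits. For an integer $j=2i+\nu$, possibly nonpositive, define the *label*

$$U_j=\sum_{d\ge0}2^{-d-1}\bigl((\lfloor i/2^d\rfloor+\xi_{\nu,d})\bmod2\bigr).$$

Each label is uniform on $[0,1]$, and the even labels are independent of the odd labels.

**Lemma 2.1.** *The following holds w.p.1. Take any $2^l$ consecutive integers of one parity and any $g\in[0,1]$. The number of them with $U_j<g$ differs from $2^lg$ by at most 1, and it equals $2^l$ if $g=1$.*

*Proof.* The corresponding values of $i$ cover all residues modulo $2^l$, so the first $l$ digits of the labels take each pattern once. W.p.1 no label is a dyadic rational. Each interval $(u2^{-l},(u+1)2^{-l})$ with $0\le u<2^l$ then contains exactly one of these labels. ∎

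**Systematic sampling [18]:** Partition $[0,C)$ into half-open intervals of length at most 1, let $\zeta$ be uniform on $[0,1)$, and select the intervals that meet $\zeta+\mathbb Z$. Each interval is selected with probability equal to its length, and the number selected is $\lfloor C\rfloor$ or $\lceil C\rceil$.

## 3 The Retention Envelope

Under non-exponential decay, $\pi_{j,k}$ can increase with $k$. A scheme must therefore store some items before they are needed.

### 3.1 The Envelope

Future arrivals can only reduce an old item's share of the sample, so the most demanding future is one in which nothing arrives. We write a superscript $(k)$ for quantities computed on the stream $\mathcal B_1,\ldots,\mathcal B_k,\emptyset,\emptyset,\ldots$. Define the *envelope* and its *mass* by

$$q_{j,k}=\sup_{t\ge k}\pi^{(k)}_{j,t},\qquad Q_k=\sum_{j\le N_k}q_{j,k}.$$

Taking a maximum of inclusion probabilities is the principle of multi-objective sampling [6, 7]. Here the objectives are the future output times.

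**Lemma 3.1.** *For $j\le N_k$:*

*(i) $\pi_{j,k}\le q_{j,k}\le1$;*

*(ii) $\pi_{j,k}$ and $q_{j,k}$ are nondecreasing in $j$; and*

*(iii) $q_{j,k+1}\le q_{j,k}$.*

*Proof.* Assertions (i) and (ii) hold because $\rho^{(k)}_t\le1$ and $w_{j,t}\le 1$ is nondecreasing in $j$. For (iii), observe that $W_t^{(k+1)}\ge W_t^{(k)}$ for all $t$. Induction on $t$ in (2) gives $\sigma_t^{(k+1)}\le\sigma_t^{(k)}$, and hence $\rho_t^{(k+1)}\le\rho_t^{(k)}$. ∎

### 3.2 Footprint Properties

**Theorem 3.2.** *Suppose that a scheme satisfies (1) and $\mathrm E|S_t|\ge C_t$ on every stream and at every time $t$. Then $\mathrm E|M_k|\ge Q_k$ on every stream and at every time $k$.*

*Proof.* The law of $M_k$ does not depend on later batches, so we may take them to be empty. If $W_t>0$, then $r_tW_t=\mathrm E|S_t|\ge\rho_tW_t$, so $r_t\ge\rho_t$. Thus $\Pr[j\in S_t]\ge\pi^{(k)}_{j,t}$ for $t\ge k$; this is trivial when $W_t=0$. An item $j\le N_k$ can lie in $S_t$ only if it lies in $M_k$. Hence $\Pr[j\in M_k]\ge q_{j,k}$, and we sum over $j$. ∎

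The envelope is much lighter than the R-TBS buffer, whose weight is $\sigma_kW_k$.

**Theorem 3.3.** *For every decay function, stream, and time,*

$$Q_k\le C_k+n\ln^+\frac{\sigma_kW_k}{n}\le n\Bigl(1+\ln^+\frac{\min(W_k,n')}{n}\Bigr).$$

The next result shows that this bound is sharp, including its constant, for sliding windows and for every subexponential decay function. Under polynomial decay a logarithmic factor is needed even when the arrival rate has been constant so far.

**Proposition 3.4.**

*(i) Let $n'$ be an integer, and let $f_a=1$ for $a<n'$ and $f_a=0$ otherwise. Then some stream has $Q_k\ge n(1+\ln(n'/n))-1$ at some time $k$.*

*(ii) Let $n'=\infty$, and let $f$ be positive with $f_{a+1}/f_a\to1$. For every $R\ge1$, the supremum of $Q_k$ over streams and times with $W_k\le Rn$ equals $n(1+\ln R)$.*

*(iii) Let $f_a=(1+a)^{-s}$ with $s>1$, let $b_k\equiv b\ge1$, and let $n'\ge b\sum_af_a$. Then $Q_k\ge3^{-s}n\ln\frac{b}{(s-1)n}$ for all large $k$.*

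## 4 Envelope-Based TBS

Storing each item independently with probability $q_{j,k}$ would meet Theorem 3.2 in expectation. However, the stored set could overflow, or it could be too small to supply a full sample. E-TBS avoids both failures. It serves the very old items from a single *slot* and the remaining items from a *pool* chosen by the labels. It then *balances* the pool to obtain the exact output size.

### 4.1 The Head, the Tail, and the Slot

Let $\varphi(\theta)=\sum_{a\ge0}\min(f_a,\theta)$. For $\beta\ge1$, let $\psi(\beta)$ be the largest $\theta\in[0,1]$ with $\varphi(\theta)\le1/\beta$. If $f$ is summable, then $\varphi$ is continuous with $\varphi(0)=0$, so $\psi(\beta)>0$. Otherwise $\psi(\beta)=0$.

Let $\beta_k$ be the least element of $\{1,2,4,\ldots\}$ that is at least $\max_{i\le k}b_i$. Batch $k$ receives the *cutoff* $\theta_k=\psi(2\beta_k^2)$, which is nonincreasing in $k$. The *head* is

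$$H_k=\{j\le N_k: w_{j,k}>\theta_{\tau(j)}\},$$

and the other items form the *tail*. The head is a possibly empty interval of integers ending at $N_k$. An item that enters the tail stays there.

The slot holds at most one item. We want it to hold item $j$ at time $k$ with probability

$$z_{j,k}=\min(w_{j,k},\theta_{\tau(j)}),$$

which equals $w_{j,k}$ for a tail item. At time $k$, a current occupant $j$ is kept with probability $z_{j,k}/z_{j,k-1}$. If the slot is then empty, we fill it with a uniformly chosen item of $\mathcal B_k$ with probability $b_k\theta_k/e_k$, where $e_k=1-\sum_{j\le N_{k-1}}z_{j,k}$. Dividing by the probability of a vacancy is a familiar device in online allocation [1]. The slot's random choices are independent of the labels.

**Lemma 4.1.** *For every $k$ we have $\sum_jz_{j,k}\le1$. The slot update is well defined, and the slot holds item $j$ with probability $z_{j,k}$.*

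### 4.2 The Pool

Fix $\epsilon\in(0,1/2]$ and set $m=\lceil18/\epsilon\rceil$. Let $p_k$ be the largest $j\le N_k$ with $q_{j,k}\le1-\epsilon$, or 0 if there is none. By Lemma 3.1(iii), $p_k$ is nondecreasing in $k$. A head item $j>p_k$ is a *core* item. A head item $j\le p_k$ is *ranked*, and its rank is $p_k+1-j$.

We divide the ranks $1,2,\ldots$ into consecutive *blocks*, in the manner of an exponential histogram [10]. Level 0 consists of $m$ blocks of size 2, level 1 of the next $m$ blocks of size 4, and level $l$ of $m$ blocks of size $2^{l+1}$. For a rank $r$ at level $l$, define

$$g_r(v)=\min\bigl(1,\ (1+\epsilon)v+6\cdot2^{-l}\bigr).$$

The pool is $P_k=\{j\le N_k:U_j<h_{j,k}\}$, where

$$h_{j,k}=\begin{cases}1&\text{if $j$ is a core item},\\ g_r(q_{j,k})&\text{if $j$ has rank $r$},\\ 0&\text{if $j$ is in the tail}.\end{cases}$$

Set $L_k=\lceil\log_2(1+|H_k|)\rceil$.

**Lemma 4.2.** *For every $k$ we have $P_k\subseteq P_{k-1}\cup\mathcal B_k$, and $|P_k|\le(1+2\epsilon)Q_k+259L_k/\epsilon$ w.p.1.*

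### 4.3 Balancing

Fix $k$ and omit it from the notation. We need conditional inclusion probabilities for the pooled items that are unbiased and have a nonrandom total. For an item $j$ of rank $r$, the inverse-probability choice

$$X_j=\frac{\pi_j}{g_r(\pi_j)}\,\mathbf 1\{U_j<g_r(\pi_j)\}$$

has mean $\pi_j$, but the sum of the $X_j$ fluctuates. Rescaling by this sum would introduce bias. We instead let each parity class cancel the error of the other. For $\nu\in\{0,1\}$, define the *error* and the *room*

$$D_\nu=\sum_j(X_j-\pi_j),\qquad T_\nu=\sum_j\min(X_j,1-X_j),$$

where both sums run over the ranked items of parity $\nu$. For such an item, set

$$Y_j=X_j-D_{1-\nu}\,\frac{\min(X_j,1-X_j)}{T_\nu}, \tag{3}$$

reading the fraction as 0 if $T_\nu=0$. For a core item, set $Y_j=\pi_j$.

The correction in (3) has mean zero because the two classes are independent. The key fact, proved in the appendix, is that $|D_{1-\nu}|\le T_\nu$ w.p.1, so there is always enough room to make it.

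**Lemma 4.3.** *For every $j\in H_k$ we have $\mathrm E[Y_j]=\pi_{j,k}$. Moreover, w.p.1, every $Y_j$ lies in $[0,1]$, we have $Y_j=0$ for $j\notin P_k$, and $\sum_{j\in H_k}Y_j=\sum_{j\in H_k}\pi_{j,k}$.*

### 4.4 The E-TBS Algorithm

**The algorithm:** The tail has total inclusion probability $\mu_k=\sum_{j\notin H_k}\pi_{j,k}$, which is at most 1 by Lemma 4.1. We treat the whole tail as the first interval $[0,\mu_k)$ of a systematic sample, and let the slot decide whether that interval is selected.

**Algorithm 1: Envelope-based TBS (E-TBS).** The parameters are $f,n,n',\epsilon$. Start with an empty pool and an empty slot. For $k=1,2,\ldots$:

1. Record $b_k$. Compute $\rho_k$, $\theta_k$, the envelope, and $p_k$.
2. Set $P_k\leftarrow\{j\in P_{k-1}\cup\mathcal B_k:U_j<h_{j,k}\}$.
3. Update the slot as in Section 4.1.
4. If the slot holds a tail item, accept that item with probability $\rho_k$.
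5. If an item was accepted, draw $\zeta$ uniformly from $[0,\mu_k)$. Otherwise draw $\zeta$ uniformly from $[\mu_k,1)$.
6. Starting at $\mu_k$, lay half-open intervals of lengths $Y_j$, $j\in P_k$, end to end.
7. Output the accepted item, if any, and every $j\in P_k$ whose interval meets $\zeta+\mathbb Z$.

The stored set $M_k$ consists of the pool and the occupant of the slot. All sums of $\pi_{j,k}$ or $z_{j,k}$ are computed from the batch sizes, so they require no access to discarded items.

**Algorithm properties:** The following is our main result.

**Theorem 4.4.** *Let $f$ be nonincreasing with $f_0=1$ and $f_a\to0$, let $n'\in[n,\infty]$, and let $\epsilon\in(0,1/2]$. On every stream and for every $k$, Algorithm 1 has the following properties.*

*(i) $\Pr[j\in S_k]=\rho_kw_{j,k}$ for all $j\le N_k$, so (1) holds exactly.*

*(ii) W.p.1, $|S_k|\in\{\lfloor C_k\rfloor,\lceil C_k\rceil\}$, and in particular $|S_k|\le n$.*

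*(iii) W.p.1,*

$$|M_k|\le(1+2\epsilon)Q_k+\frac{259L_k}{\epsilon}+1,\qquad\text{where } Q_k\le n\Bigl(1+\ln^+\frac{\min(W_k,n')}n\Bigr).$$

*(iv) Always $L_k\le\lceil\log_2(1+N_k)\rceil$. If $f$ is summable and all batch sizes are at most $\bar b\ge1$, then $L_k\le\bar L:=\lceil\log_2(1+1/\psi(8\bar b^2))\rceil<\infty$. For $f_a=(1+a)^{-s}$ with fixed $s>1$, we have $\bar L=O(\log2\bar b)$.*

The algorithm does not need to know $\bar b$. Under the assumptions of [16] we have $W_k\le\bar b\sum_af_a$, so the footprint is bounded for all time even when $n'=\infty$.

If $Q_k\le\bar Q$ and $L_k\le\bar L$ for all $k$, then the choice $\epsilon=\min\bigl(1/2,\sqrt{\bar L/\bar Q}\bigr)$ gives

$$|M_k|\le Q_k+O\bigl(\sqrt{\bar Q\bar L}+\bar L\bigr)\quad\text{w.p.1}.$$

By Theorem 3.2, the term $Q_k$ cannot be reduced on any stream, even in expectation.

The two optimality theorems of [16, §4.2] now extend to all decay functions, by the arguments given there.

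**Theorem 4.5.** *Run E-TBS with $n'=\infty$, and let $S_k'$ be the output of any scheme that satisfies (1) and $|S'_k|\le n$.*

*(i) If $r_k\le1$, which is automatic when $\mathcal B_k\ne\emptyset$, then $\mathrm E|S'_k|\le\mathrm E|S_k|$.*

*(ii) If $\mathrm E|S'_k|=\mathrm E|S_k|$, then $\mathrm{Var}|S'_k|\ge\mathrm{Var}|S_k|$.*

*Proof.* An item of $\mathcal B_k$ has inclusion probability $r_k$, which forces $r_k\le1$. When $r_k\le 1$, we have $\mathrm E|S_k'|=r_kW_k\le\min(n,W_k)=C_k$. For (ii), an integer-valued $Z$ satisfies $(Z-\lfloor C_k\rfloor)(Z-\lceil C_k\rceil)\ge0$, with equality w.p.1 for $Z=|S_k|$. Now take expectations. ∎

*Remark 1.* The envelope is constant on each batch, and it is a maximum over finitely many times. Indeed, $\pi^{(k)}_{j,t}$ is nonincreasing in $t$ once $W^{(k)}_t\le n$. This horizon can be long, but for $n'=\infty$ we can shorten the computation by rounding $\rho^{(k)}_t$ up to a power of $1/(1+\epsilon)$ in the definition of $q$. Lemma 3.1 still holds, and $Q_k$ grows by a factor of at most $1+\epsilon$. Only the first time at which each rounded value occurs then matters. There are $O(1+\epsilon^{-1}\ln^+(W_k/n))$ such times, and each can be found by binary search.

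*Remark 2.* We have not optimized the constant 259, and the storage savings appear when $n$ is large. For exponential decay, R-TBS stores only $\lceil C_k\rceil$ items and remains the better choice.

### 4.5 Bounding the Number of Counters

Algorithm 1 remembers all batch sizes. Suppose that $f$ is summable and that an integer bound $\bar b\ge1$ on the batch sizes is known. Fix $\delta\in(0,1)$, let $\theta=\psi(\bar b/\delta)$, and let $A$ be the number of ages $a$ with $f_a>\theta$.

**Proposition 4.6.** *There is a variant of E-TBS whose state consists of the stored items with their indices, the two label shifts, the last $A$ batch sizes, and $O(1)$ other numbers, and which has the following properties.*

*(i) Relation (1) holds exactly.*

*(ii) $\mathrm E|S_k|\ge C_k-\delta$, and $\lfloor C_k-\delta\rfloor\le|S_k|\le n$ w.p.1.*

*(iii) W.p.1, $|M_k|\le(1+2\epsilon)\,n\bigl(1+\ln^+\frac{\min(W_k,n')}n\bigr)+259\lceil\log_2(1+\bar bA)\rceil/\epsilon+1$.*

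For polynomial decay, $A=O((\bar b/\delta)^{1/(s-1)})$. This is the order of the number of latent samples in R-TBS. Each of those carries a counter and possibly a stored partial item, whereas we keep only the counters.

## 5 Related Work

**Time decay and sampling:** R-TBS [15, 16] is the closest earlier work. The problem, the rule (2), and the arguments for Theorem 4.5 are taken from it. The EB-PPS scheme [17] gives exact proportional inclusion probabilities and a bounded sample for static weights. Forward decay [8] changes the decay model so that weight ratios are static. Cohen and Strauss [5] and Cormode, Tirthapura, and Xu [9] handle general backward decay by reduction to sliding windows, mainly to approximate aggregates. Ferreira et al. [12] estimate distinct counts under a class of decay kernels by reweighting an exponentially decayed priority sample. The sample itself does not follow the kernel.

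**Sliding windows:** For a time-based window that contains $W$ items, Babcock, Datar, and Motwani [2] sample with $O(n\log W)$ expected memory. Braverman, Ostrovsky, and Zaniolo [4] attain this order in the worst case. Logarithmic lower bounds appear in [4] and in Gemulla and Lehner [13], and Proposition 3.4(i) is essentially that argument. Blank et al. [3] extend window sampling to items with arbitrary expiration times. The window algorithms produce jointly uniform samples, which we do not claim. For first-order probabilities, Theorem 4.4 covers every decay function, has the sharp leading constant, and adapts to the individual stream.

**Coordinated sampling:** Attaching one permanent random number to each item, and retaining the item with the largest probability required by any objective, is the method of Cohen, Kaplan, and Sen [7] and Cohen [6]. Cohen shows that an expected $O(n\log N)$ items out of $N$ suffice for all monotone weight functions, and proves a corresponding lower bound. Her Poisson samples have exact probabilities but random size. Her bottom-$k$ samples have fixed size but do not satisfy (1). Our envelope and Theorem 3.2 follow her principle. What we add is the bound in terms of decayed weight, the almost-sure footprint bound, and an output that is exact in both respects.

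**Sampling tools:** The weights $X_j$ are of Horvitz–Thompson type [14]. The correction (3) is in the spirit of sample splitting in statistics, and of the way [4] fills the deficit of one bucket from an independent bucket.

## 6 Conclusion

Exact time biasing with an optimal sample size does not require exponential decay. The storage it needs is governed by the envelope mass $Q_k$, which is at most $n(1+\ln^+(W_k/n))$, and E-TBS nearly attains this mass on every stream with probability 1. We do not know whether the additive logarithmic term is necessary. It would also be useful to control joint inclusion probabilities, and to evaluate a distributed implementation.

## Appendix A: Proofs

**Proof of Theorem 3.3.** Work on the stream whose batches after time $k$ are empty. For $t\ge k$, put

$$u_{j,t}=\sigma_tw_{j,t},\qquad \Omega_t=\sum_ju_{j,t},\qquad \lambda_t=\min(1,n/\Omega_t),$$

so that $\pi_{j,t}=\lambda_tu_{j,t}$. By (2), each $u_{j,t}$ is nonincreasing in $t$, and so $\lambda_t$ is nondecreasing. Therefore

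$$\lambda_tu_{j,t}\le\lambda_ku_{j,k}+\sum_{i>k}(\lambda_i-\lambda_{i-1})u_{j,i}.$$

The right side does not depend on $t$, so it bounds $q_{j,k}$. Summing over $j$ and using $\Omega_i\le n/\lambda_i$ gives

$$Q_k\le C_k+n\sum_{i>k}\frac{\lambda_i-\lambda_{i-1}}{\lambda_i}\le C_k+n\sum_{i>k}\ln\frac{\lambda_i}{\lambda_{i-1}}\le C_k+n\ln\frac1{\lambda_k}.$$

Finally, $\ln(1/\lambda_k)=\ln^+(\sigma_kW_k/n)$, while $C_k\le n$ and $\sigma_kW_k\le\min(W_k,n')$. ∎

**Proof of Proposition 3.4.** In all three cases the total weight never exceeds $n'$, so $\sigma\equiv1$.

To prove (i), let one item arrive in each of the first $k=n'$ batches and none afterwards. At the last time that the $r$th newest item has positive weight, the total weight is $r$. Hence

$$Q_k\ge\sum_{r=1}^{n'}\min\Bigl(1,\frac nr\Bigr)\ge n+n\ln\frac{n'+1}{n+1}\ge n\Bigl(1+\ln\frac{n'}n\Bigr)-1.$$

In (ii), the upper bound is Theorem 3.3. For the lower bound, fix an integer $J\ge1$ and $\eta\in(0,1)$, and set $u=Rn/J$ and $a_0=t_0=0$. For $l=1,\ldots,J$, make two choices in turn.

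* Choose $a_l>a_{l-1}$ so large that $f_{a_l}\le\eta u$ and $f_{a_l+t_{l-1}}\ge(1-\eta)f_{a_l}$.
* Choose $t_l$ so large that $f_{a_i+t_l}\le\eta f_{a_i}$ for all $i\le l$.

Both choices are possible because $f_a\to0$ and $f_{a+1}/f_a\to1$. Let $k=a_J+1$. Let the batch of age $a_l$ at time $k$ contain $\lfloor u/f_{a_l}\rfloor$ items, and let all other batches be empty. Each of the $J$ chosen batches has weight in $[(1-\eta)u,u]$, so $W_k\le Rn$.

At time $k+t_{l-1}$, the $l$th chosen batch has weight at least $(1-\eta)^2u$, and the total weight is at most $(J-l+1+\eta J)u$. Thus

$$Q_k\ge(1-\eta)^2\sum_{i=1}^J\min\Bigl(u,\frac{n}{i+\eta J}\Bigr).$$

Letting $\eta\to0$ and then $J\to\infty$, the right side tends to $n\int_0^1\min(R,1/x)\,dx=n(1+\ln R)$.

To prove (iii), let $a^*=\bigl(b/((s-1)n)\bigr)^{1/(s-1)}$. The claim is trivial if $a^*<1$, so assume $k>a^*\ge1$. For $1\le a\le a^*$, we have

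$$W^{(k)}_{k+a}\le b\sum_{i\ge a}(1+i)^{-s}\le \frac{ba^{1-s}}{s-1},$$

and so $\rho^{(k)}_{k+a}\ge n(s-1)a^{s-1}/b$. The $b$ items that have age $a$ at time $k$ each have weight at least $(3a)^{-s}$ at time $k+a$. They therefore contribute at least $3^{-s}n(s-1)/a$ to $Q_k$. Summing over $a$ gives $Q_k\ge3^{-s}n(s-1)\ln a^*$, as claimed. ∎

**Proof of Lemma 4.1.** Group the batches by their value of $\beta_i$. The batches with $\beta_i=\beta$ have distinct ages and at most $\beta$ items each. Hence

$$\sum_jz_{j,k}\le\sum_{\beta\in\{1,2,4,\ldots\}}\beta\,\varphi\bigl(\psi(2\beta^2)\bigr)\le\sum_\beta\frac1{2\beta}=1.$$

Assume that the slot has the stated law at time $k-1$. Since $z_{j,k}\le z_{j,k-1}$, the retention step is valid. After it, the slot holds an old item $j$ with probability $z_{j,k}$ and is empty with probability $e_k$.

Each new item has $z_{j,k}=\theta_k$, so the displayed bound gives $b_k\theta_k\le e_k$. The filling probability is therefore at most 1, and each new item enters with probability $\theta_k$. If $e_k=0$, then $b_k\theta_k=0$ and the filling step is reached with probability 0. ∎

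**A variation bound.** The next two proofs use the following estimate. At a fixed time $k$, associate each rank $r\ge1$ with the integer $p_k+1-r$, and give it the parity and the label $U(r)$ of that integer. The ranked items occupy an initial segment of the ranks.

Let $v_1\ge v_2\ge\cdots\ge0$ be finitely supported, and let $v_G^+$ and $v_G^-$ be the largest and smallest values on a block $G$. Writing $l(G)$ for the level of $G$, put

$$V(v)=\sum_{G:\ l(G)\ge1}2^{l(G)}(v_G^+-v_G^-).$$

We claim that, for each parity $\nu$,

$$V(v)\le\frac\epsilon9\sum_{r\text{ of parity }\nu}v_r. \tag{4}$$

Let $n_\nu(r)$ be the number of ranks at most $r$ that have parity $\nu$. A block at level $l\ge1$ is preceded by at least $m(2^l-1)\ge m2^{l-1}$ ranks of each parity. So $2^l\le2n_\nu(r)/m$ for every $r$ in the block. Expanding $v_G^+-v_G^-$ into successive differences and summing by parts,

$$V(v)\le\frac2m\sum_rn_\nu(r)(v_r-v_{r+1})=\frac2m\sum_{r\text{ of parity }\nu}v_r.$$

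Since $m\ge18/\epsilon$, this proves (4).

**Proof of Lemma 4.2.** Over time, an item can move from the core to the ranks or the tail, and from the ranks to the tail, but never back. While it is ranked, its rank does not decrease and its envelope does not increase. Since $g_r(v)$ is nonincreasing in $r$ and nondecreasing in $v$, the threshold $h_{j,k}$ is nonincreasing in $k$. This proves the inclusion.

Let $Q'$ and $Q''$ be the envelope masses of the core items and the ranked items. Every core item has $q_{j,k}>1-\epsilon$. The number of core items is therefore at most $Q'/(1-\epsilon)\le(1+2\epsilon)Q'$.

Let $v_r$ be the envelope of the item of rank $r$, or 0 if there is no such item. This sequence is nonincreasing by Lemma 3.1(ii). Write $G_\nu$ for the $2^l$ ranks of parity $\nu$ in a block $G$ at level $l$. For $l\ge1$, Lemma 2.1 bounds the number of pooled items in $G_\nu$ by

$$(1+\epsilon)2^lv_G^++7\le(1+\epsilon)\Bigl(\sum_{r\in G_\nu}v_r+2^l(v^+_G-v^-_G)\Bigr)+7.$$

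For $l=0$ this number is at most 1.

The first $L_k$ levels cover $2m(2^{L_k}-1)\ge|H_k|$ ranks, so only $mL_k$ blocks need to be counted. Adding (4) over both parities gives $2V(v)\le\epsilon Q''/9$. The number of pooled ranked items is thus at most

$$(1+\epsilon)(1+\epsilon/9)Q''+14mL_k\le(1+2\epsilon)Q''+259L_k/\epsilon,$$

where we used $m\le18/\epsilon+1\le18.5/\epsilon$. The lemma follows from $Q'+Q''\le Q_k$. ∎

**Proof of Lemma 4.3.** Now let $v_r$ be the value of $\pi_{j,k}$ for the item of rank $r$, or 0 if there is no such item. By Lemma 3.1, this sequence is nonincreasing and bounded by $1-\epsilon$.

*Functions on a block:* Consider a block at level $l$. Write $\gamma=6\cdot2^{-l}$, and write $g$ for the common function $g_r$. For $v\in[0,1-\epsilon]$, define

$$c(v)=\frac v{g(v)}=\max\Bigl(v,\frac{v}{(1+\epsilon)v+\gamma}\Bigr),\qquad \kappa(v)=\min\bigl(v,g(v)-v\bigr)=\min(v,1-v,\epsilon v+\gamma).$$

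Both $g$ and $c$ are nondecreasing, and $c\le1$. The function $\kappa$ is 1-Lipschitz and satisfies $\kappa(v)\ge\epsilon v$. If $g(v)<1$, then $g(v)\ge\gamma$ and $\kappa(v)=\min(v,\epsilon v+\gamma)\ge\min(v,\gamma)$. Hence

$$c(v)\le\min(1,v/\gamma)\le\kappa(v)/\gamma\qquad\text{whenever }g(v)<1. \tag{5}$$

Define

$$F_1(v,u)=c(v)\mathbf 1\{u<g(v)\},\qquad F_2(v,u)=(2c(v)-1)^+\mathbf 1\{u<g(v)\}.$$

Both are nondecreasing in $v$, and $0\le F_2\le F_1$. Their integrals over $u\in[0,1]$ are $\Phi_1(v)=v$ and $\Phi_2(v)=(2v-g(v))^+$. For $v\le v'$ and $i\in\{1,2\}$ we have $0\le\Phi_i(v')-\Phi_i(v)\le i(v'-v)$. Also $\Phi_1-\Phi_2=\kappa$. For the item $j$ of rank $r$,

$$X_j=F_1(v_r,U(r)),\qquad\min(X_j,1-X_j)=F_1(v_r,U(r))-F_2(v_r,U(r)).$$

The functions $F_i$, $\Phi_i$, and $\kappa$ vanish at $v=0$, so ranks without an item contribute nothing. In sums over ranks, each rank uses the functions of its own block.

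*Expected room:* Let $K_\nu=\mathrm E[T_\nu]=\sum_{r\text{ of parity }\nu}\kappa(v_r)$. Let $K=\min(K_0,K_1)$, attained at parity $\nu^*$. From (4) and $\kappa(v)\ge\epsilon v$, we obtain

$$V(v)\le K/9. \tag{6}$$

*Deviation on a block:* Fix $i\in\{1,2\}$ and a parity $\nu$, and put

$$\Delta_i(G)=\sum_{r\in G_\nu}\bigl(F_i(v_r,U(r))-\Phi_i(v_r)\bigr).$$

At level 0 we have $g\equiv1$, so $\Delta_i(G)=0$ w.p.1. At level $l\ge1$, Lemma 2.1 and (5) show that, for every $v\in[0,1-\epsilon]$,

$$\Bigl|\sum_{r\in G_\nu}F_i(v,U(r))-2^l\Phi_i(v)\Bigr|\le\frac{\kappa(v)}\gamma=\frac{2^l\kappa(v)}6.$$

(The left side is zero when $g(v)=1$.) Apply this at $v=v_G^+$ and $v=v_G^-$, and use the monotonicity of $F_i$ and $\Phi_i$, to get

$$|\Delta_i(G)|\le i\,2^l(v_G^+-v_G^-)+\tfrac16\,2^l\max\bigl(\kappa(v^+_G),\kappa(v_G^-)\bigr).$$

Since $\kappa$ is 1-Lipschitz,

$$2^l\kappa(v_G^\pm)\le\sum_{r\in G_{\nu^*}}\kappa(v_r)+2^l(v^+_G-v^-_G).$$

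Summing over the blocks and using (6),

$$\sum_G|\Delta_i(G)|\le\Bigl(i+\frac16\Bigr)V(v)+\frac K6\le\begin{cases}8K/27&\text{if }i=1,\\ 11K/27&\text{if }i=2.\end{cases}$$

*There is enough room:* We have $D_\nu=\sum_G\Delta_1(G)$ and $T_\nu=K_\nu+\sum_G\bigl(\Delta_1(G)-\Delta_2(G)\bigr)$. So, for both parities,

$$|D_\nu|\le\frac{8K}{27},\qquad T_\nu\ge K-\frac{19K}{27}=\frac{8K}{27}.$$

Consequently $|D_{1-\nu}|\le T_\nu$ w.p.1.

*Conclusion:* The correction in (3) has absolute value at most $\min(X_j,1-X_j)$. Thus $Y_j\in[0,1]$, and $Y_j=0$ when $X_j=0$. If $X_j>0$, then $U_j<g_r(\pi_{j,k})\le g_r(q_{j,k})$, so $j\in P_k$. Core items lie in $P_k$ w.p.1.

The amounts subtracted in class $\nu$ add up to $D_{1-\nu}$. This also holds when $T_\nu=0$, because then $D_{1-\nu}=0$. Hence

$$\sum_{j\in H_k}(Y_j-\pi_{j,k})=(D_0-D_1)+(D_1-D_0)=0.$$

Finally, the fraction in (3) is a bounded function of the labels of parity $\nu$. The factor $D_{1-\nu}$ has mean zero and depends only on the labels of the other parity. By independence, $\mathrm E[Y_j]=\mathrm E[X_j]=\pi_{j,k}$. ∎

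**Proof of Theorem 4.4.** By Lemma 4.1, step 4 accepts a tail item $j$ with probability $\rho_kz_{j,k}=\pi_{j,k}$. Some item is therefore accepted with probability $\mu_k$, independently of the labels. It follows that $\zeta$ is uniform on $[0,1)$ and independent of the labels. Moreover, an item is accepted exactly when $[0,\mu_k)$ meets $\zeta+\mathbb Z$.

By Lemma 4.3, this interval and those of step 6 have length at most 1 and partition $[0,C_k)$. Given the labels, steps 4–7 thus perform systematic sampling, which proves (ii). A head item $j$ is selected with probability $\mathrm E[Y_j]=\pi_{j,k}$, which completes the proof of (i). Assertion (iii) follows from Lemma 4.2 and Theorem 3.3, counting one more item for the slot.

The first claim in (iv) holds because $|H_k|\le N_k$. For the second, $\beta_k\le2\bar b$ gives $\theta_k\ge\psi(8\bar b^2)>0$. Every head item has weight greater than $\theta_k$, and at most $\varphi(\theta_k)/\theta_k$ ages $a$ have $f_a>\theta_k$. Hence

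$$|H_k|\le\beta_k\varphi(\theta_k)/\theta_k\le1/\theta_k.$$

For polynomial decay,

$$\varphi(\theta)\le\int_0^\infty\min(x^{-s},\theta)\,dx=\frac s{s-1}\theta^{1-1/s},\qquad\text{so}\qquad\frac1{\psi(\beta)}\le\Bigl(\frac{s\beta}{s-1}\Bigr)^{s/(s-1)}. \tag{7}$$

This gives $\bar L=O(\log2\bar b)$. ∎

**Proof of Proposition 4.6.** Since $\theta\le\varphi(\theta)\le\delta/\bar b<1$, we have $A\ge1$. Let $\tilde f_a=f_a$ for $a<A$ and $\tilde f_a=0$ otherwise. A tilde marks quantities computed with the parameters $(\tilde f,n-\delta,n')$.

Run the pool and the balancing step with these parameters, taking the last $A$ batches as the head. Lemmas 3.1, 4.2, and 4.3 and Theorem 3.3 apply, since none of them requires an integer size bound. These computations need only $k$, $N_k$, $\tilde\sigma_{k-1}$, and the last $A$ batch sizes.

Run the slot with the true function $f$ and the constant cutoff $\theta$, after padding every batch to size $\bar b$ with dummy items. The slot probabilities sum to at most $\bar b\varphi(\theta)\le\delta$, so the induction in Lemma 4.1 applies. Accept an occupant of age at least $A$ with probability $\tilde\rho_k$. Some real or dummy item is then accepted with probability

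$$\tilde\mu_k=\tilde\rho_k\,\bar b\sum_{a=A}^{k-1}f_a\le\delta.$$

Both $e_k$ and $\tilde\mu_k$ can be computed from running sums. Carry out steps 5–7 with $\tilde\mu_k$, and omit a dummy item from the output.

Every real item has inclusion probability $\tilde\rho_kw_{j,k}$, which proves (i). The intervals have total length $\tilde C_k+\tilde\mu_k\le n$, so $|S_k|\le n$. The head contributes at least $\lfloor\tilde C_k\rfloor$ items, and $\tilde C_k$ items in expectation.

We have $W_k-\delta\le\tilde W_k\le W_k$ and $\tilde d_k\ge d_k$, so induction in (2) gives $\tilde\sigma_k\ge\sigma_k$. Therefore

$$\tilde C_k=\min(n-\delta,\tilde\sigma_k\tilde W_k)\ge C_k-\delta,$$

which proves (ii).

Assertion (iii) follows from Lemma 4.2 and Theorem 3.3, because the head has at most $\bar bA$ items and $x(1+\ln^+(W/x))$ is nondecreasing in $x$ for fixed $W$. For polynomial decay $A\le\theta^{-1/s}$, and (7) gives the bound on $A$ stated in Section 4.5. ∎
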